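# Complementarity as an Instrument: The Exact Number of Assortments That Identify a Markovian Cross-Category Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cross-category choice model of El Housni, Sun and Udwani, a purchase in a primary category determines where a customer enters a secondary category, and all customers then substitute according to one Markov chain. The standard way to identify a Markov chain choice model on $n$ products uses $n+1$ assortments. We ask how far complementarity reduces this number, and we answer exactly. With $r$ primary outcomes, the minimum number of secondary assortments is the least $m$ such that
$$\binom{m}{\max\{1+\lceil (n-1)/r\rceil,\ \lfloor m/2\rfloor+1\}}\ge n,$$
which is $\Theta(n/r+\log n)$. A design of this size identifies almost every model, while smaller designs identify no interior model. We also show that the $n_A+1$ experiments needed for a primary category of $n_A\ge 8$ products can simultaneously identify a generic secondary category if and only if it has at most $n_A^2-3n_A+1$ products. For an arbitrary acyclic network of categories, we determine the number of store-wide experiments up to a universal constant factor.

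## 1. Introduction

A retailer learns how customers substitute by withholding products and recording where their demand goes. Every new assortment requires a shelf reset or another group of test stores. The number of distinct assortments needed to determine a choice model is therefore a basic measure of its cost. For the Markov chain (MC) model on $n$ products, Blanchet et al. (2016) use the full assortment and the $n$ assortments that omit one product. For a category studied in isolation, this number cannot be reduced.

El Housni et al. (2025) link MC models across categories. The product bought in a primary category, say a cake mix, determines the arrival distribution in a secondary category, say frostings. The substitution matrix among frostings is common to all customers. They use this common matrix to make assortment optimization tractable. For identification, they apply the single-category argument to the secondary category, which again takes $n+1$ assortments.

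The common matrix has a second consequence. The primary purchase is observed, it shifts first choices among frostings, and it leaves substitution unchanged. It thus acts as an instrument: a single frosting assortment probes the same chain from many starting distributions. These distributions are unknown too, so it is not evident how much is gained. In this paper, we determine the gain exactly.

### 1.1 Summary of Our Results

**The minimum number of assortments.** Suppose the secondary category has $n\ge2$ products and the primary category has $r$ outcomes, including no purchase. Define
$$d=1+\Big\lceil\frac{n-1}{r}\Big\rceil,\qquad m(n,r)=\min\Big\{m:\binom{m}{\max\{d,\lfloor m/2\rfloor+1\}}\ge n\Big\}.$$
Theorem 1 shows that $m(n,r)$ secondary assortments are necessary and generically sufficient, for every $n$ and $r$. The design can be constructed in polynomial time, and the parameters are recovered by solving $n$ linear systems.

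The formula gives $n+1$ when $r=1$. It gives $d+1$ or $d+2$ when $r^2\le n/2$, and $\log_2n+\frac12\log_2\log_2n+O(1)$ when $r\ge n-1$. For the 39 cake mixes and 31 frostings studied by El Housni et al., it gives 7 frosting assortments in place of 32.

*Table 1. Values of $m(n,r)$.*

| | $r=1$ | $r=2$ | $r=5$ | $r=10$ | $r=40$ | $r\ge n-1$ |
|---|---|---|---|---|---|---|
| $n=31$ | 32 | 18 | 9 | 7 | 7 | 7 |
| $n=100$ | 101 | 53 | 23 | 14 | 9 | 9 |
| $n=1000$ | 1001 | 503 | 203 | 103 | 29 | 13 |

**Identifying several categories at once.** Learning the primary category requires withholding its products, which removes instruments. Theorem 2 gives the exact size, quadratic in $n_A$, up to which a secondary category can nevertheless be identified with no additional experiments. Theorem 3 treats any directed acyclic graph (DAG) of categories. The whole store costs at most a constant times its most expensive category, however many categories there are. This last bound holds for every substitution matrix, including sparse ones, provided the arrival distributions are generic.

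All results concern identification from exact choice probabilities. We do not bound the number of customers needed for a given accuracy.

*Outline.* Section 2 describes the model. Section 3 proves the exact formula, Section 4 treats joint experiments, and Section 5 concludes. The appendices contain the remaining proofs.

### 1.2 Related Work

**Identification of MC models.** Gupta and Hsu (2020) identify an MC model from $O(n^2)$ small assortments of two consecutive sizes. They also solve linear systems, built from pairs of assortments that differ in one product. Our systems require no such pairs. Akcay et al. (2026) improve MC estimation using repeated purchases by one customer within a category. We use one purchase per category. To our knowledge, $n+1$ was the best known bound for the cross-category model.

**Small experimental designs.** Yu et al. (2026) propose $O(\log n)$ assortments for choice estimation and nest identification. They note that these are too few to identify the $n^2$ parameters of an MC model. Theorem 1 shows that logarithmically many assortments suffice precisely when $r=\Omega(n/\log n)$. Separating set systems (Spencer 1970) are a classical source of logarithmic designs, used for example in causal discovery (Hyttinen et al. 2013).

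**Combinatorial tools.** Our lower bound uses the LYM inequality and the theorem of Milner (1968). Our upper bound uses a formula for generic subspace intersections from Brakensiek et al. (2023); see also Tian (2019). The set systems we construct are related to the strongly balanced graphs of Ruciński and Vince (1986), and our inductive step resembles the Henneberg extensions of rigidity theory.

## 2. Model

### 2.1 Two Categories

The secondary category $B$ has products $N=[n]$. Its substitution matrix $\rho$ is nonnegative, with zero diagonal, row sums at most one, and spectral radius below one. Missing probability mass corresponds to leaving without a purchase.

The primary category $A$ follows its own MC model on $n_A$ products. We call its $r=n_A+1$ outcomes *types*. A customer of type $i$ enters $B$ according to row $\lambda_i$ of a nonnegative $r\times n$ matrix $\Lambda$ with row sums at most one. She moves according to $\rho$ until she reaches an offered product or leaves.

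Let the row vector $q_i(S)\in\mathbb R^n$ list her purchase probabilities under assortment $S$. Let $z_i(S)$ list her expected visits to withheld products. These vectors are supported on $S$ and $N\setminus S$, respectively. They satisfy the balance equations (Feldman and Topaloglu 2017)
$$q_i(S)+z_i(S)(\mathrm{Id}-\rho)=\lambda_i. \tag{1}$$

A model is *interior* if all arrival probabilities and all transition probabilities other than self-loops are positive, including those of no purchase. "Almost every" refers to Lebesgue measure on the parameters.

An *experiment* $(I,S)$ reveals $q_i(S)$ for each type $i\in I$. Offering the pair $(S_A,S)$ performs the experiment in which $I$ consists of $S_A$ and the no-purchase outcome. A *design* is a list of experiments $(I_e,S_e)_{e\in[m]}$. It *identifies* $(\rho,\Lambda)$ if no other parameter pair produces the same data. These definitions also apply to category $A$, with $r=1$. We write
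$$O_j=\{e\in[m]: j\in S_e\}$$
for the set of experiments that offer product $j$.

### 2.2 Beyond Two Categories

In the DAG model, each edge has a matrix of arrival distributions. The arrival vector in category $W$ is a weighted average of the rows selected by the outcomes in its parents. We take the weights to be known and positive. The goal is to identify each $\rho^W$ and all of these pooled arrival vectors, which together determine every choice probability.

Give $W$ a baseline type $0$, meaning no purchase in any parent. Give it one more type for each parent product $i$, meaning that $i$ is bought and nothing is bought in the other parents. There are
$$r_W=1+\sum_{U\in\mathrm{Pa}(W)}n_U$$
types, so $r_W=1$ at a root. Let $\Lambda^W$ collect their arrival vectors.

A customer who buys the set $J$ of parent products has arrival vector $\lambda_0+\sum_{i\in J}(\lambda_i-\lambda_0)$. Purchase probabilities are linear in this vector. Hence, when arrival probabilities are positive, a store-wide experiment reveals about $W$ exactly the data of an experiment $(I,S_W)$, where $I$ consists of the baseline and the offered parent products. The map from the edge matrices to $\Lambda^W$ is linear and surjective. It is therefore open, and preimages of null sets are null.

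## 3. The Minimum Number of Assortments

We first count assortments of the secondary category, allowing the primary category to remain fully stocked.

**Theorem 1.** *Let $n\ge2$ and $r\ge1$.*

*(i) There are $m(n,r)$ assortments that, when observed for all $r$ types, identify almost every $(\rho,\Lambda)$.*

*(ii) A design with fewer than $m(n,r)$ experiments identifies no interior $(\rho,\Lambda)$.*

Part (ii) holds at each interior model, so choosing assortments adaptively does not help. We begin with a change of variables that makes identification a linear problem.

### 3.1 A Linear Reformulation

Let $G=(\mathrm{Id}-\rho)^{-1}$, let $D$ be its diagonal part, and put
$$H=GD^{-1},\qquad C=\Lambda H.$$
Thus $H_{\ell j}$ is the probability of ever reaching $j$ from $\ell$, and $H_{jj}=1$. Multiplying (1) by $H$ gives
$$q_i(S)H_{\cdot j}=C_{ij}\qquad(j\in S). \tag{2}$$
All principal submatrices of $\mathrm{Id}-\rho$ are invertible. By Jacobi's complementary minor identity, so are those of $G$ and $H$. Consequently (2) determines $q_i(S)$.

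Given the data, (2) is a separate linear system for each column of $(H,C)$. The kernel of the $j$th system is
$$Z_j=\{(x,y)\in\mathbb R^n\times\mathbb R^r:\ x_j=0,\ \ q_i(S_e)x=y_i\ \text{ for all } e\in O_j,\ i\in I_e\}.$$

**Lemma 1.** *If $Z_j=\{0\}$ for all $j$, the design identifies $(\rho,\Lambda)$. If the model is interior and some $Z_j\ne\{0\}$, then there are other interior models, arbitrarily close to it, with the same data.*

*Proof.* We have $H^{-1}=D(\mathrm{Id}-\rho)$, and $\rho$ has zero diagonal. Therefore
$$D=\operatorname{diag}(H^{-1}),\qquad \rho=\mathrm{Id}-D^{-1}H^{-1},\qquad \Lambda=CH^{-1}. \tag{3}$$
If two models have the same data, the difference of the $j$th columns of their pairs $(H,C)$ lies in $Z_j$. This proves the first claim.

For the second, add a small nonzero element of $Z_j$ to column $j$, obtaining $(H',C')$. Define $D',\rho',\Lambda'$ by (3). Then $\rho'$ has zero diagonal, and the new model is interior by continuity. Moreover, $(\mathrm{Id}-\rho')^{-1}=H'D'$ has diagonal part $D'$, so $(H',C')$ is the pair associated with the new model. The original data satisfy (2) for this pair, so they are also the data of the new model. ∎

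### 3.2 The Lower Bound

**Lemma 2.** *If a design identifies an interior model, then for all $j\ne\ell$:*

*(a) $\sum_{e\in O_j}|I_e|\ge n-1+r$;*

*(b) $O_j\cap O_\ell\ne\emptyset$;*

*(c) $O_j\not\subseteq O_\ell$.*

*Proof.* By Lemma 1, $Z_j=\{0\}$. Part (a) compares the numbers of equations and unknowns. If (b) fails, then $Z_j$ contains $(\delta_\ell,0)$, where $\delta_\ell$ is the $\ell$th unit vector. If (c) fails, then (2) shows that $Z_j$ contains
$$(H_{\cdot\ell}-H_{j\ell}H_{\cdot j},\ C_{\cdot\ell}-H_{j\ell}C_{\cdot j}).$$
This vector is nonzero because $H$ is invertible. ∎

*Proof of Theorem 1(ii).* Suppose $m$ experiments identify an interior model. By Lemma 2, the sets $O_1,\dots,O_n$ form a pairwise intersecting antichain in $[m]$, and each has size at least $d$.

Milner's theorem states that a pairwise intersecting antichain in $[m]$ has at most $\binom m{\lfloor m/2\rfloor+1}$ members. The LYM inequality states that $\sum_j\binom m{|O_j|}^{-1}\le1$, which gives $n\le\binom md$ whenever $d>m/2$. Hence $m\ge m(n,r)$. ∎

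### 3.3 A Sufficient Condition

Having enough equations does not make them independent. The next lemma controls their dependencies. For a set $P$ of experiments, let $v(P)$ be the number of products offered in some but not all experiments of $P$. Let $I(P)=\bigcup_{e\in P}I_e$.

**Lemma 3.** *Suppose that every $O_j$ is nonempty, and that every partition of every $O_j$ into nonempty parts $P_1,\dots,P_s$ satisfies*
$$\sum_{k=1}^s\big(v(P_k)+|I(P_k)|\big)\ge n-1+r. \tag{4}$$
*Then the design identifies almost every model.*

The proof is in Appendix A.1. It remains to satisfy (4) with only $m(n,r)$ experiments. There may be no redundancy to spare, since the design below can have exactly as many equations as unknowns.

### 3.4 Construction of an Optimal Design

Write $m=w+t$ with $w>t\ge1$. We offer each product in $w$ experiments and represent it by the set of $t$ experiments that withhold it. A design is then a family $\mathcal F$ of $n$ distinct $t$-subsets of $[m]$. A member $T$ *splits* $P$ if $\emptyset\ne T\cap P\ne P$, so $v(P)$ counts the members that split $P$.

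Call $\mathcal F$ *$r$-admissible* if every partition $P_1,\dots,P_s$ of every $w$-subset of $[m]$ satisfies
$$\sum_{k=1}^s v(P_k)+(s-1)r\ge n-1. \tag{5}$$
When all types are observed, (5) implies (4).

The *slope* of $\mathcal F$ is $\kappa=(n-1)/(w-1)$. Call $\mathcal F$ *balanced* if
$$v(P)\ge(|P|-1)\kappa\qquad\text{whenever }1\le|P|\le w.$$
A balanced family with $\kappa\le r$ is $r$-admissible, because the left side of (5) is at least $(w-s)\kappa+(s-1)\kappa$.

No member contains a $w$-set, and at most one member avoids it. Thus every family has $v(P)\ge n-1$ when $|P|=w$. Balance for such $P$, and (5) for $s=1$, hold automatically.

We use three building blocks, proved in Appendix A.2. In all three, $t\ge2$.

**Lemma 4 (Dense families).** *If $w\ge t+2$, every family with slope at least $\big(\binom{m-1}t-1\big)/(w-2)$ is balanced.*

**Lemma 5 (Base case).** *If $w=t+1$ and $\binom{2t}{t-1}<n\le\binom{2t+1}t$, there is a balanced family of size $n$.*

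**Lemma 6 (Adding an experiment).** *Let $w\ge t+2$. Let $\mathcal F_0$ be a balanced family of $n_0$ $t$-subsets of $[m-1]$, with slope $\kappa_0=(n_0-1)/(w-2)$. For any integer $0\le h\le\kappa_0$, one can add $h$ sets to obtain a family on $[m]$ that is $r$-admissible for every $r\ge\kappa_0$, and is balanced if $h=\kappa_0$. The added sets use only the point $m$ and points already used by $\mathcal F_0$.*

Fix $t\ge2$ and $r$. Define the strictly increasing sequence
$$M_w=\min\Big\{\binom{w+t}t,\ 1+(w-1)r\Big\}.$$

**Lemma 7.** *Let $w\ge t+1$ and $\binom{w+t-1}{t-1}<n\le M_w$. If $w\ge t+2$, assume also that $n>M_{w-1}$. Then there is an $r$-admissible family of $n$ $t$-subsets of $[w+t]$. It can be chosen balanced if $n=M_w$.*

*Proof.* We use induction on $w$. Since $n\le M_w$, the slope is at most $r$. Lemma 5 therefore settles $w=t+1$. Now let $w\ge t+2\ge4$, and put
$$m=w+t,\qquad n_0=M_{w-1},\qquad \kappa_0=\frac{n_0-1}{w-2}\le r,\qquad h=n-n_0.$$

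To apply the induction hypothesis to $(w-1,n_0)$, we need $n_0>\binom{m-2}{t-1}$. Since $\binom{m-1}t>\binom{m-2}{t-1}$, it suffices to show that $(w-2)r\ge\binom{m-2}{t-1}$. We know that $(w-1)r\ge n-1\ge\binom{m-1}{t-1}$. For $t=2$, this forces $r\ge2$, so $(w-2)r\ge w=\binom{m-2}1$. For $t\ge3$,
$$\binom{m-2}{t-1}=\frac{w}{w+t-1}\binom{m-1}{t-1}\le\frac{w(w-1)}{w+2}\,r\le(w-2)r.$$
So a balanced family of size $n_0$ exists on $[m-1]$.

If $h\le\kappa_0$, apply Lemma 6. If $h>\kappa_0$, then $n_0\ne1+(w-2)r$, since equality would give $h\le r=\kappa_0$. Hence $n_0=\binom{m-1}t$. The slope $\big((w-2)\kappa_0+h\big)/(w-1)$ exceeds $\kappa_0$, so any family of size $n$ is balanced by Lemma 4.

The resulting family is thus balanced whenever $h\ge\kappa_0$. This holds when $n=M_w$, because $1+(w-1)r-n_0\ge r\ge\kappa_0$ and
$$\binom mt-n_0\ge\binom{m-1}{t-1}=\frac tw\binom{m-1}t\ge\frac{n_0}{w-2}\ge\kappa_0.\qquad∎$$

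*Proof of Theorem 1(i).* Let $m=m(n,r)$, $w=\max\{d,\lfloor m/2\rfloor+1\}$ and $t=m-w$. Then $w>t\ge1$, $n\le\binom mt$ and $n-1\le(w-1)r$. By Lemma 3, it suffices to find an $r$-admissible family.

If $t=1$, take any $n$ singletons. Every $w$-set contains at least $n-1$ of them, and each of these splits its own part unless that part has size one. If some part is larger, then at most $s-1$ parts have size one, and (5) follows. Otherwise $s=w$, and (5) follows from $(w-1)r\ge n-1$.

If $t\ge2$, we verify the hypotheses of Lemma 7. Let $w'=\max\{d,\lfloor(m-1)/2\rfloor+1\}\le w$. Minimality of $m$ gives
$$n>\binom{m-1}{w'}\ge\binom{m-1}w=\binom{m-1}{t-1}.$$
Suppose that $w\ge t+2$. If $w=d$, then $n>1+(w-2)r$ by the definition of $d$. Otherwise $m$ is even and $w'=w-1$, so $n>\binom{m-1}t$. In both cases $n>M_{w-1}$. ∎

Because $\binom mt\le m\binom{m-1}{t-1}<mn$, the construction handles only polynomially many sets. The model is recovered by solving (2) column by column and applying (3).

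**Remark 1 (The role of rank).** If $\Lambda$ has rank $k$, the differences $q_i(S_e)-q_i(S_{e'})$ with $e,e'\in O_j$ span at most $k(|O_j|-1)$ dimensions. Identification then requires $k(|O_j|-1)\ge n-1$, so the lower bound becomes $m(n,k)$. Conversely, $k$ generic rows determine $H$ from $m(n,k)$ assortments, and (2) then gives the other rows of $C$. Without complementarity, all rows coincide and the answer returns to $n+1$.

**Remark 2 (Full rank needs no genericity).** The design above identifies every model with $\operatorname{rank}\Lambda=n$. Write $q_i(S)=\lambda_i\Phi_S$, where $\Phi_S$ is the matrix of absorption probabilities. For $(x,y)\in Z_j$, the vector $f=\Phi_{S_e}x$ is the same for all $e\in O_j$. Every product is offered together with $j$ in some experiment, so $f=x$. Every $\ell\ne j$ is withheld in some experiment of $O_j$, so $x_\ell=(\rho x)_\ell$. Thus $x$ is a multiple of $G_{\cdot j}$, and $x_j=0$ forces $x=0$ and $y=0$.

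## 4. Extensions

### 4.1 Identifying Both Categories Together

We now count assortment pairs $(S_A,S_B)$ and require both categories to be identified. Category $A$ alone needs $m(n_A,1)=n_A+1$ experiments. Running the all-but-one designs side by side meets this bound only when $n_B\le n_A$. The true range is quadratic.

**Theorem 2.** *Let $n_A\ge8$ and $n_B\ge2$. If $n_B\le n_A^2-3n_A+1$, there are $n_A+1$ assortment pairs that identify almost every two-category model. Otherwise, no $n_A+1$ pairs identify any interior model.*

For example, the 40 experiments needed for 39 cake mixes can also identify a secondary category of up to 1,405 products. The proof is in Appendix B.1.

### 4.2 A General DAG

In a DAG, a category can supply instruments to its children while being varied itself. Doing both at once costs at most a constant factor.

**Theorem 3.** *Consider any DAG of MC categories, each with at least two products, and let $\mu=\max_W m(n_W,r_W)$.*

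*(i) Fewer than $\mu$ store-wide experiments identify no interior model.*

*(ii) There is a design of $5\mu+4$ store-wide experiments that, for every choice of the substitution matrices, identifies the model for almost every choice of the arrival parameters.*

The proof is in Appendix B.2. It does not use Lemma 3.

## 5. Conclusion

The shared substitution matrix that makes the cross-category model tractable also makes it cheaper to identify. Complementarity of rank $r$ divides the required number of assortments by roughly $r$, until a logarithmic floor is reached, and $m(n,r)$ describes this transition exactly.

Two questions remain. One is the exact number of joint experiments outside the range of Theorem 2. The other is the trade-off between assortments and customers, since a minimum design may be poorly conditioned when complementarity is weak.

## Appendix A. Omitted Proofs in Section 3

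### A.1 Proof of Lemma 3

We use the following result.

**Lemma 8 (Brakensiek et al. 2023, Theorem 1.15).** *Let $(A_e)_{e\in O}$ be finitely many sets of column indices, each of size at most $K$. For every real matrix with $K$ rows outside a proper algebraic subset, the intersection of the spans of the column sets $A_e$ has dimension*
$$\max_{P_1\sqcup\dots\sqcup P_s=O}\Big(\sum_{k=1}^s\Big|\bigcap_{e\in P_k}A_e\Big|-(s-1)K\Big).$$

Fix $j$. Put $E=N\setminus\{j\}$ and $K=n-1+r$, and regard $Z_j$ as a subspace of $\mathbb R^E\times\mathbb R^r=\mathbb R^K$. Define
$$G'=(\mathrm{Id}-\rho_{EE})^{-1},\qquad V=\begin{pmatrix}G'\\ \Lambda_{\cdot E}\,G'\end{pmatrix}.$$

*Step 1: $Z_j$ is an intersection of column spans.* An experiment $e\in O_j$ imposes $|I_e|$ equations. They are independent because they involve different coordinates $y_i$. Let $A_e$ index the following columns of $[\mathrm{Id}_K\mid V]$:

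- the unit vectors of products $\ell\notin S_e$;
- the unit vectors of types $i\notin I_e$;
- the columns $V_{\cdot\ell}$ for $\ell\in S_e\setminus\{j\}$.

Columns of the first two kinds satisfy the equations trivially. For the third kind, $z_i(S_e)$ vanishes at $j$, so restricting (1) to $E$ and multiplying by $G'$ gives
$$q_i(S_e)_E\,G'_{\cdot\ell}=\Lambda_{iE}\,G'_{\cdot\ell}\qquad(\ell\in S_e\setminus\{j\}).$$
These $K-|I_e|$ columns are independent, since principal submatrices of $G'$ are invertible. They therefore span the solution space of experiment $e$, and $Z_j$ is the intersection of these spans.

For $P\subseteq O_j$, a product of $E$ contributes a common column exactly when its availability is constant on $P$. A type contributes one exactly when it lies outside $I(P)$. Hence
$$\Big|\bigcap_{e\in P}A_e\Big|=K-v(P)-|I(P)|.$$
By (4), the dimension in Lemma 8 is zero.

*Step 2: The generic dimension is attained by a model.* Fix an interior model. Every matrix near $[\mathrm{Id}_K\mid V]$ has the form $Q[\mathrm{Id}_K\mid\tilde V]$, with $Q$ invertible and $\tilde V$ near $V$. Let $X$ and $Y$ be the upper and lower blocks of $\tilde V$. Set
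$$\Delta=\big(\operatorname{diag}(X^{-1})\big)^{-1},\qquad \tilde\rho_{EE}=\mathrm{Id}-\Delta X^{-1},\qquad \tilde\Lambda_{\cdot E}=YX^{-1},$$
and keep the remaining entries of $\rho$ and $\Lambda$ unchanged. This is an interior model by continuity, and its matrix $V$ equals $\tilde V\Delta^{-1}$.

Multiplying by $Q$ and rescaling columns do not change the dimension of the intersection. Choosing the nearby matrix outside the exceptional set of Lemma 8 therefore gives an interior model with $Z_j=\{0\}$.

At this model, some $K\times K$ minor of the equations defining $Z_j$ is nonzero. That minor is a rational function of $(\rho,\Lambda)$, so it is nonzero almost everywhere. Applying this to every $j$ and using Lemma 1 completes the proof. ∎

### A.2 Proofs of Lemmas 4–6

The number of $t$-subsets of $[m]$ that avoid or contain a given nonempty $p$-set is
$$\nu(p)=\binom{m-p}t+\binom{m-p}w.$$
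The sequence $\nu$ is convex, and $\nu(w)=1$. Since $v(P)\ge n-\nu(p)$ and $n=1+(w-1)\kappa$, balance holds for all $p$-sets if
$$\nu(p)\le1+(w-p)\kappa. \tag{6}$$
By convexity, if (6) holds at $p_0$, it holds for $p_0\le p\le w$. Balance for $p=1$ is trivial.

*Proof of Lemma 4.* We have
$$\nu(2)=\binom{m-2}t+\binom{m-2}{t-2}\le\binom{m-2}t+\binom{m-2}{t-1}=\binom{m-1}t\le1+(w-2)\kappa.$$
So (6) holds for $2\le p\le w$. ∎

*Proof of Lemma 5.* Let $b=\binom{2t}{t-1}$. Then $\kappa=(n-1)/t\ge b/t$.

Consider first $p\ge3$. If $t=2$, then $p=w$ and there is nothing to prove. If $t\ge3$, then
$$\nu(3)=\binom{2t-1}{t+1}=\frac{t-1}{2t}\,b\le\frac{t-1}2\,\kappa\le(w-3)\kappa,$$
so (6) holds for $3\le p\le w$.

It remains to handle pairs. Since $\nu(2)=b$, any family works when $(t-1)\kappa\ge b-1$.

When $\kappa\le b/2$, choose a family containing all $b$ sets through the point $1$. Among these sets, the numbers that split a pair containing $1$ and a pair avoiding $1$ are, respectively,
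$$\binom{2t-1}{t-1}=\frac{t+1}{2t}\,b\qquad\text{and}\qquad 2\binom{2t-2}{t-2}=\frac{t^2-1}{t(2t-1)}\,b.$$
Both are at least $b/2\ge\kappa$.

These two cases cover every $t\ge3$. For $t=2$ we have $b=4$, and they leave only $n=6$, with $\kappa=5/2$. In that case take the edges of $K_{2,3}$. Every pair of vertices is split by at least three edges. ∎

*Proof of Lemma 6.* Form a bipartite graph by joining each member of $\mathcal F_0$ to its $(t-1)$-subsets. This graph has $tn_0$ edges and maximum degree at most $w$. By König's edge-coloring theorem, it has a matching of size at least
$$\frac{tn_0}w\ge\frac{n_0}{w-2}\ge h.$$
Choose matched pairs $L_k\subset T_k$ for $k\in[h]$, and add the sets $L_k\cup\{m\}$.

For the new family and a nonempty $p$-set $P$, we claim that
$$v(P)\ge\begin{cases}(p-1)\kappa_0&\text{if } m\notin P,\ p\le w-1,\\ (p-2)\kappa_0+h&\text{if } m\in P,\ 2\le p\le w.\end{cases} \tag{7}$$
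The first bound is the balance of $\mathcal F_0$. For the second, let $P'=P\setminus\{m\}$. At least $(p-2)\kappa_0$ old members split $P'$, and they also split $P$. Each $k$ supplies one further member. If $P'\subseteq T_k$, then $T_k$ splits $P$ but not $P'$. Otherwise $L_k\cup\{m\}$ splits $P$. These $h$ members are distinct, which proves (7).

Now $n-1=(w-2)\kappa_0+h$. If $h=\kappa_0$, the new slope is $\kappa_0$, and (7) gives balance.

For admissibility, consider a partition of a $w$-set into $s\ge2$ parts. If $m$ lies in a part of size at least two, then (7) gives
$$\sum_k v(P_k)\ge(w-s-1)\kappa_0+h=n-1-(s-1)\kappa_0.$$
Otherwise,
$$\sum_k v(P_k)\ge(w-s)\kappa_0\ge n-1-(s-1)\kappa_0,$$
because $h\le\kappa_0$. In both cases (5) holds for $r\ge\kappa_0$. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

Write $a=n_A$ and $n=n_B$, so that $r=a+1$.

*Necessity.* Suppose $a+1$ pairs identify an interior model. Apply Lemma 2 to category $A$. Each primary product is offered at least $a$ times, and the sets of experiments offering different products are incomparable. So each primary product is withheld exactly once, and in a different experiment. Hence $|I_e|=a$ for all experiments except one, where $|I_e|=a+1$.

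Lemma 2(a), applied to $B$, now gives $a|O_j|+1\ge n+a$. If $n>1+a(a-3)$, then $|O_j|\ge a-1$ for all $j$. By Lemma 2(c) and the LYM inequality,
$$n\le\binom{a+1}2\le1+a(a-3),$$
a contradiction.

*Sufficiency.* We will construct $a+1$ secondary assortments with two properties. One of them, the *control*, offers every product. Moreover, every partition of every $O_j$ satisfies
$$\sum_kv(P_k)+(s-1)a\ge n-1. \tag{8}$$

Given these, pair the control with the full primary assortment, and pair the others with the $a$ all-but-one primary assortments. This identifies $A$ (Blanchet et al. 2016). Every $O_j$ contains the control, so $\sum_k|I(P_k)|\ge sa+1$. Together with (8), this gives (4), and Lemma 3 identifies $B$.

For the construction, note that $a\ge8$ implies
$$\binom{a-1}3\ge(a-1)(a-3)>1+a(a-4). \tag{9}$$

*Case 1: $n\le1+a(a-4)$.* Both $1+\lceil(n-1)/a\rceil$ and $\lfloor a/2\rfloor+1$ are at most $a-3$, and $\binom a3\ge n$. Thus $m(n,a)\le a$. Take the $a$-admissible family from the proof of Theorem 1, and pad it with full assortments to obtain $a+1$ experiments. Inequality (8) is preserved, because restricting a partition to the original experiments increases neither $s$ nor any $v(P_k)$.

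*Case 2: $1+a(a-4)<n\le1+a(a-3)$.* Let $c\ge6$ be the least integer with $\binom c3\ge1+(c-3)a$. By (9), $c\le a-1$. We also have
$$\binom{c-1}3\le1+(c-4)a, \tag{10}$$
by minimality if $c>6$, and directly if $c=6$.

On a set of $c+1$ points, designate one as the control and choose any $1+(c-3)a$ triples avoiding it. This family has $t=3$, $w=c-2$ and slope $a$. We check that it is balanced. Let $|P|=p$ with $2\le p\le w$. If $P$ contains the control, at most $\binom{c+1-p}3$ members fail to split it. Otherwise the number is at most
$$\binom{c-p}3+\binom{c-p}{3-p}\le\binom{c-p}3+\binom{c-p}2=\binom{c+1-p}3.$$
This common bound is convex in $p$ and equals $1$ at $p=w$. By (10), it is at most $1+(w-2)a$ at $p=2$. It is therefore at most $1+(w-p)a$ throughout, which gives balance.

Apply Lemma 6 with $h=a$ until there are $a$ points and $1+a(a-4)$ triples. Apply it once more with $h=n-1-a(a-4)\le a$. The result is an $a$-admissible family of $n$ triples on $a+1$ points, none containing the control. ∎

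### B.2 Proof of Theorem 3

*Part (i).* Apply Theorem 1(ii) to a category attaining $\mu$. By Lemma 1, the indistinguishable alternative can be taken arbitrarily close to the original model. By Section 2.2, it is then realized by valid edge matrices. All other categories are left unchanged.

*Part (ii).* The first experiment offers every product in every category. Fix a category, write $n=n_W$ and $r=r_W$, and let $b=\lceil r/2\rceil$.

Divide its products into three groups, each of size at most $\lceil n/3\rceil\le n/2$. Divide each group into as few blocks of size at most $b$ as possible. Since $\mu\ge d\ge n/r$, the number of blocks is at most $n/b+3\le2\mu+3$. Label the products by pairwise incomparable subsets of $[\mu]$, which is possible because $\binom\mu{\lfloor\mu/2\rfloor}\ge n$.

In the remaining experiments, withhold the following sets, one at a time:

- each block;
- for each group and each $k\in[\mu]$, the products of that group whose label contains $k$.

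There are at most $5\mu+3$ such sets. Run the lists of all categories simultaneously, padding with full assortments. Every experiment offers at least half of every category. Hence the fixed category always observes at least $b$ types.

Let $(x,y)\in Z_j$ and put $u=(\mathrm{Id}-\rho)x$. The first experiment gives $y=\Lambda x$. Consider an experiment with type set $I$ that withholds a set $R\not\ni j$. Multiplying (1) by $x$ gives $z_i(N\setminus R)\,u=0$ for $i\in I$. Equivalently,
$$\Lambda_{IR}\,(\mathrm{Id}-\rho_{RR})^{-1}u_R=0. \tag{11}$$

For fixed $\rho$, the coefficient matrix in (11) is the image of $\Lambda_{IR}$ under a linear bijection, and it has at least $b$ rows. For almost every $\Lambda$, every set of at most $b$ of its columns is therefore independent. Fix a $\Lambda$ with this property in all experiments. Then (11) forces $u_R=0$ whenever $u_R$ has at most $b$ nonzero entries.

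Applying this to the blocks shows that $u$ vanishes outside the block of $j$. For any other product $\ell$ in that block, the labels provide a withheld set that contains $\ell$ but not $j$. Since $u$ has at most $b$ nonzero entries, $u_\ell=0$.

Thus $x=u_jG_{\cdot j}$. As $x_j=0$ and $G_{jj}\ge1$, we obtain $x=0$ and $y=0$. Lemma 1 identifies the category. The same argument applies to every category, and a finite union of null sets is null. ∎
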